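# Exact Worst-Case Learning Rates of the Ranking SVM With $l$ Gaussian Scales

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regularized ranking with a sum of Gaussian kernels was proposed in the expectation that several scales learn better than one. We determine what each scale is worth for the ranking hinge loss. The inputs have an arbitrary distribution on $[0,1]^d$, the labels are bounded, the optimal ranking function is $\alpha$-Hölder, and no noise condition is imposed. For every fixed $l$, the best worst-case excess risk of the algorithm with $l$ Gaussian kernels and $m$ samples has the exact order**

$$(m\ln^{d/2}m)^{-\theta_l},\qquad \theta_l=\frac12-\frac{1}{2(1+r+\cdots+r^l)},\qquad r=\frac{2\alpha}{d}.$$

**The upper bound holds for all convex admissible ranking losses. The lower bound uses one distribution, depending on $m$ and $l$, against all widths, weights, and regularization parameters simultaneously. Thus each additional scale gives a polynomial gain, and no fixed number of scales is minimax optimal. If $\alpha\ne d/2$, then $(1+o(1))\ln\ln m/|\ln r|$ scales are necessary and sufficient to reach the minimax rate up to logarithmic factors.**

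***Index Terms*— Gaussian kernel, hinge loss, learning rate, lower bound, multiscale kernel, ranking.**

## I. Introduction

Kernel methods for ranking learn a score function by minimizing a pairwise loss plus a penalty in a reproducing kernel Hilbert space (RKHS). Following work on regression in sum spaces [15], Zhou, Chen, Lan, and Pan [18] proposed to use $l$ Gaussian kernels at once, with wide kernels for the slow variation of the target and narrow kernels for its fine structure. Their Theorem 2 bounds the excess risk for general admissible losses and needs no variance-expectation condition. Its sample error term depends on the widths only through the narrowest one and increases with $l$. It therefore leaves open whether several scales can improve a learning rate.

The least square theory gives little reason to expect such an improvement on Hölder classes. In regression, one tuned Gaussian kernel with clipping is already minimax optimal up to lower order factors [4], [6]. Even a fixed width can suffice [8].

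For other convex losses, Gaussian kernels with a tuned or learned width are analyzed in [4], [14], and [16]. For ranking, there are stability bounds [1], and fast rates under variance or noise conditions [7], [10], [17]. In particular, Lei and Shi [7] treat a hinge loss with one pairwise Gaussian kernel. These analyses bound the risk of the algorithms from above. We know of no earlier lower bound that separates one tuned Gaussian kernel from several for a Lipschitz loss.

This paper finds the limit to which the general bound of [18] can be improved on Hölder classes. The limit is attained by the hinge loss of the ranking support vector machine (SVM). Our contributions are the following.

1) For every convex admissible loss, $l$ explicit widths with equal weights give the rate $(m\ln^{d/2}m)^{-\theta_l}$ when $l$ is fixed.
2) For the hinge loss, we construct an example on which no choice of $l$ widths, weights, and regularization parameter does better by more than a constant factor. The choice may use both the sample and the true distribution, so cross validation is covered.
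3) We determine how many scales the ranking SVM needs to be minimax optimal up to logarithms. The number has order $\ln\ln m$, except at $\alpha=d/2$, where it has order $\ln m/\ln\ln m$.

Section II recalls the algorithm, and Section III states the rates. Section IV constructs the example, and Section V concludes. The proofs are in the appendices.

## II. Multiscale Regularized Ranking Algorithm

### A. Admissible Ranking Losses

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=[0,1]$. The sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge2$, is drawn independently from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. A ranking loss $\ell(f,z,z')$ is nonnegative and symmetric in $z,z'$, and $\ell(0,\cdot,\cdot)$ is bounded. Its expected and empirical risks are

$$\mathcal E(f)=\iint\ell(f,z,z')\,d\rho\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1{m(m-1)}\sum_{i\ne j}\ell(f,z_i,z_j).$$

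*Definition 1 ([1], [18]):* The loss is $L$-admissible if, for all $f,g,z,z'$,

$$|\ell(f,z,z')-\ell(g,z,z')|\le L\big(|f(x)-g(x)|+|f(x')-g(x')|\big).$$

The main example is the hinge loss of the ranking SVM for real labels [1],

$$\ell(f,z,z')=\big(|y-y'|-\operatorname{sgn}(y-y')(f(x)-f(x'))\big)_+,\qquad \operatorname{sgn}0=0. \tag{1}$$

It is convex in $f$ and $1$-admissible.

### B. Sums of Gaussian Kernels

Let $G_\mu(x,x')=\exp(-|x-x'|^2/\mu^2)$, and let $(\mathcal H_\mu,\|\cdot\|_\mu)$ be its RKHS on $\mathcal X$. The algorithm [18, eq. (8)] minimizes

$$\mathcal E_{\mathbf z}\Big(\sum_{t=1}^lf_t\Big)+\gamma\sum_{t=1}^l\upsilon_t\|f_t\|_{\mu_t}^2,\qquad f_t\in\mathcal H_{\mu_t},$$

and returns $\sum_tf_t$. Put $w_t=1/(\gamma\upsilon_t)$. By Aronszajn's theorem on sums of kernels [2], the output is

$$f_{\mathbf z,K}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\|f\|_K^2\},\qquad K=\sum_{t=1}^lw_tG_{\mu_t}, \tag{2}$$

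where $\|f\|_K^2=\min\{\sum_t\|f_t\|_{\mu_t}^2/w_t: f=\sum_tf_t\}$. Let $\mathcal K_l$ be the set of these kernels, with arbitrary $w_t>0$ and $\mu_t>0$. Widths may coincide, so $\mathcal K_l\subset\mathcal K_{l+1}$.

## III. Generalization Error Analysis

Write $\alpha=k+\beta$ with an integer $k\ge0$ and $0<\beta\le1$. The norm $\|f\|_{C^\alpha}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$.

*Definition 2:* The class $\mathcal P_\alpha$ consists of all $\rho$ for which $\mathcal E$ has a minimizer $f^*$ over all measurable functions with $\|f^*\|_{C^\alpha}\le1$. The excess risk is $\Delta(f)=\mathcal E(f)-\mathcal E(f^*)$.

As in [18], there is no condition on the marginal distribution or on the noise. Set $r=2\alpha/d$, $S_{-1}=0$, and

$$S_l=1+r+\cdots+r^l,\qquad \theta_l=\frac12-\frac1{2S_l},\qquad \theta_\infty=\min\Big\{\frac12,\frac\alpha d\Big\}.$$

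The sequence $\theta_l$ increases strictly to $\theta_\infty$. Unless stated otherwise, the positive constants $c,C,C_1,\dots$ depend only on $d$, $\alpha$, and $L$.

We start from the expectation form of the stability bound in [1] and [3]. Appendix A includes its short proof.

*Proposition 1:* For a convex $L$-admissible loss, $K\in\mathcal K_l$, and $f\in\mathcal H_K$,

$$E\,\mathcal E(f_{\mathbf z,K})\le\mathcal E(f)+\|f\|_K^2+\frac{16L^2}{m}\sum_{t=1}^lw_t.$$

Assigning one frequency band of $f^*$ to each kernel gives the upper bound, also proved in Appendix A.

*Theorem 1:* Let the loss be convex and $L$-admissible, and let $l\ge1$. Put

$$\sigma_l=\frac{\alpha\min\{1,r^{l-1}\}}{dS_l},\qquad b=\max\{1,\sqrt{\sigma_l\ln m}\},$$

and choose

$$\mu_t=b\,(mb^d)^{-S_{t-1}/(dS_l)},\qquad \upsilon_t=1,\qquad \gamma=m^{-1}(mb^d)^{\theta_l}.$$

Then, for every $\rho\in\mathcal P_\alpha$,

$$E\,\Delta(f_{\mathbf z,K})\le Cl\,(mb^d)^{-\theta_l}\le Cl\,m^{-\theta_l}.$$

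Our main result is the converse. Its proof is completed in Appendix E.

*Theorem 2:* Consider the hinge loss (1). Suppose that

$$m\ge m_0(d,\alpha),\qquad 1\le l\le\ln m,\qquad m^{1/S_l}\ge(\ln m)^{4d+7}. \tag{3}$$

Then there is $\rho\in\mathcal P_\alpha$ such that, with probability at least $1/2$,

$$\Delta(f_{\mathbf z,K})\ge c\,l^{-2d-6}(m\ln^{d/2}m)^{-\theta_l}\qquad\text{for all }K\in\mathcal K_l.$$

For fixed $l$, condition (3) holds for all large $m$. To state the consequences, define

$$\mathcal R_l(m)=\inf_{K(\cdot)}\ \sup_{\rho\in\mathcal P_\alpha}E\,\Delta(f_{\mathbf z,K(\mathbf z)}),$$

where the infimum is over all measurable rules that select a kernel in $\mathcal K_l$ from the sample. Call a sequence $(l_m)$ *sufficient* if $\mathcal R_{l_m}(m)=O(m^{-\theta_\infty}\ln^Bm)$ for some $B$. The next theorem is proved in Appendix F.

*Theorem 3:* For the hinge loss (1), the following statements hold.

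1) For each fixed $l$, $\mathcal R_l(m)\asymp(m\ln^{d/2}m)^{-\theta_l}$ as $m\to\infty$.
2) Every estimator has worst-case expected excess risk at least $cm^{-\theta_\infty}$ on $\mathcal P_\alpha$.
3) If $r\ne1$, then $l_m=\lceil\ln\ln m/|\ln r|\rceil$ gives $\mathcal R_{l_m}(m)=O(m^{-\theta_\infty}\ln\ln m)$. Every sufficient sequence satisfies $l_m\ge(1-o(1))\ln\ln m/|\ln r|$.
4) If $r=1$, then $l_m=\lceil\ln m/\ln\ln m\rceil$ is sufficient. Every sufficient sequence satisfies $l_m=\Omega(\ln m/\ln\ln m)$.

TABLE I. THE EXPONENT $\theta_l$

| Smoothness | $l=1$ | $l=2$ | $l=3$ | Minimax |
|---|---|---|---|---|
| $\alpha=d/4$ | 1/6 | 3/14 | 7/30 | 1/4 |
| $\alpha=d/2$ | 1/4 | 1/3 | 3/8 | 1/2 |
| $\alpha=d$ | 1/3 | 3/7 | 7/15 | 1/2 |

*Remark 1:* The exponent $\theta_1=\alpha/(2\alpha+d)$ is the one given by the usual analysis of a single Gaussian kernel without a variance condition. For $\alpha>d/2$, the rate $m^{-1/2}$ is also standard: it follows from [1] with a Sobolev kernel. Theorem 3 shows that the gap between them is a real limitation of the Gaussian ranking SVM, and it gives the exact rate for every fixed number of scales.

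*Remark 2:* The widths in Theorem 1 form a geometric sequence only when $r=1$. For $r>1$ they decrease doubly exponentially. A similar balancing recursion produces the $\ln\ln$ number of rounds in batched bandit problems [5], [9].

*Remark 3:* The lower bound concerns the excess hinge risk of the unmodified output (2). It makes no claim about the least square loss or the misranking error.

## IV. An Example That Requires $l+1$ Scales

The example has one noisy part and $l$ noiseless parts. The noisy part forces one kernel to be wide, and it limits the weights because a large weight would overfit its labels. Each noiseless part oscillates at its own frequency. With limited weights, fitting that part requires a width in a certain interval, and the $l$ intervals are disjoint.

### A. Parameters

Assume (3). Let $Q=C_*l^{d+3}$, where $C_*\ge16$ is a sufficiently large constant. The other constants below do not depend on $C_*$. We choose $C_*$ first and $m_0$ afterward. In this section and Appendices B–E, put $b=\sqrt{\ln m}$ and

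$$A=\Big(\frac{Q^2mb^d}{(16l)^2}\Big)^{1/S_l},\qquad \xi_t=A^{S_{t-1}/d},\qquad h_t=\frac{\xi_t^{-\alpha}}4,$$

$$\varepsilon=\frac{h_l}{4l},\qquad q=\lceil(Qm\varepsilon^2)^{1/d}\rceil,\qquad n=2q^d.$$

The sequence $\xi_t$ is increasing. Since $\xi_l^{2\alpha}=A^{S_l-1}$, we have

$$\xi_{t+1}^d=A\xi_t^{2\alpha},\qquad A=Q^2m\varepsilon^2b^d,\qquad Q^{-1}(mb^d)^{-\theta_l}\le\varepsilon\le m^{-\theta_1}. \tag{4}$$

Condition (3) gives $A\ge(\ln m)^{4d+7}$. Hence, for large $m_0$,

$$m\varepsilon^2\ge\ln^dm,\quad q\ge\ln m,\quad \xi_1\ge\ln^4m,\quad Qm\varepsilon^2\le n\le2^{d+1}Qm\varepsilon^2\le m^{1-\theta_1}. \tag{5}$$

### B. The Distribution

Write $x^{(1)}$ for the first coordinate of $x$.

*1) The noisy part:* Let

$$\mathcal B_-=(10q)^{-1}\{1,\dots,q\}^d,\qquad \mathcal B_+=\mathcal B_-+(0.2,0,\dots,0),\qquad \mathcal B=\mathcal B_+\cup\mathcal B_-.$$

Each of these $n$ points has mass $1/(2n)$. On $\mathcal B_\pm$ the label is $1$ with probability $(1\pm\varepsilon)/2$, and is $0$ otherwise. Let $\nu_0$ be the uniform probability on $\mathcal B_+$ minus that on $\mathcal B_-$.

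*2) The oscillating parts:* For $t=1,\dots,l$, put $\beta_t=\frac12+\frac{t-1}{2l}$ and $k_t=\lfloor\xi_t/(6l)\rfloor\ge\xi_t/(12l)$. Let $J$ be the sum of a binomial$(k_t,1/2)$ variable and a uniform variable on $\{1,\dots,k_t\}$. Let $U$ be uniform on $[0,1/2]$. Part $t$ has mass $\varepsilon/h_t\le1/(4l)$ and is generated by

$$x^{(1)}=\beta_t+\frac{J+U}{\xi_t},\qquad y=\frac12+(-1)^Jh_t.$$

The other coordinates are uniform on $[0,1]$, and all the underlying variables are independent. The two parities of $J$ are equally likely. Let $\nu_t$ be the law of $x$ given that $J$ is even, minus its law given that $J$ is odd.

*3) The anchor:* The remaining mass, which is at least $1/4$, is placed at $x^\circ=(0.4,0,\dots,0)$ with label $1/2$.

Samples from the oscillating parts and the anchor are called *clean*. Their labels lie in $[1/4,3/4]$.

Fix a smooth $F$ that equals $0$ on $[0,0.1]$, $1$ on $[0.2,0.3]$, and $1/2$ on $[0.4,1]$. Fix a smooth $\varphi$ that equals $1$ on $[0,1/2]$ and is supported in $(-1/4,3/4)$. Define

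$$f^*(x)=F(x^{(1)})+\sum_{t=1}^lh_t\sum_{j=1}^{2k_t}(-1)^j\varphi\big(\xi_t(x^{(1)}-\beta_t)-j\big).$$

Every clean sample satisfies $y=f^*(x)$. The bumps have disjoint supports and uniformly bounded $C^\alpha$ norms. Thus $\|f^*\|_{C^\alpha}\le R$ for some $R=R(\alpha)\ge1$. Appendix E rescales the labels to replace $R$ by $1$.

### C. Properties of the Example

The next three propositions are proved in Appendices B–D. The first says that an accurate function must reproduce every oscillation. We write $\nu(f)=\int f\,d\nu$.

*Proposition 2:* The function $f^*$ minimizes the hinge risk. If $\Delta(f)\le\varepsilon/Q$, then $\nu_0(f)\ge1/2$ and $\nu_t(f)\ge h_t$ for $t=1,\dots,l$.

Choose $c_d\in(0,1]$ with $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-|j|^2/(10c_d)^2}\le1/2$. Put $\mu_*=c_d/q$ and $\xi_*=4b/\mu_*$. A width is *narrow* if it is at most $\mu_*$, and *wide* otherwise. Since $\mathcal B\subset(10q)^{-1}\mathbb Z^d$,

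$$\sum_{a'\in\mathcal B\setminus\{a\}}G_\mu(a,a')\le\tfrac12\qquad(a\in\mathcal B,\ \mu\text{ narrow}). \tag{6}$$

The logarithmic cost of producing frequency $\xi$ on $\mathcal X$ with width $\mu$ is measured by

$$\Lambda(\mu,\xi)=\xi\ln(1+\mu^2\xi)\ge\tfrac12\min\{\mu^2\xi^2,\xi\}. \tag{7}$$

In particular, $\Lambda(\mu,\xi_*)\ge2\ln m$ for every wide $\mu$.

*Proposition 3:* With probability at least $1/2$, every $K=\sum_iw_iG_{\mu_i}\in\mathcal K_l$ with $\Delta(f_{\mathbf z,K})\le\varepsilon/Q$ satisfies

$$\|f_{\mathbf z,K}\|_K^2\le C_1l\varepsilon,\qquad w_i\le\begin{cases}Clm\varepsilon,&\mu_i\text{ narrow},\\ e^{C\Lambda(\mu_i,\xi_*)},&\mu_i\text{ wide}.\end{cases}$$

The last proposition limits the response of one Gaussian kernel to each part.

*Proposition 4:* Let $I_t(\mu)=\iint G_\mu\,d\nu_t\,d\nu_t$. Then $I_0(\mu)\le6/n$ for narrow $\mu$. For $1\le t\le l$ and all $\mu>0$,

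$$I_t(\mu)\le\min\big\{Cl\mu^d,\ 12e^{-\Lambda(\mu,\xi_t)/(12l)}\big\}.$$

## V. Conclusion

For the ranking SVM with a Hölder target, an arbitrary marginal, and no noise condition, we have found the exact worst-case rate attainable with any fixed number of Gaussian scales. Each new scale improves the exponent, and parameter selection cannot replace a missing scale. Two questions remain.

1) *Regular marginals:* The example has atoms and parts of very different masses. We do not know whether the same lower bound holds for uniformly distributed inputs.
2) *Noise conditions:* A variance-expectation condition should reduce the benefit of extra scales. The exact rates under such a condition remain to be found.

## Appendix A: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1:* Let $W=\sum_tw_t=K(x,x)$. Each loss term is $2L\sqrt W$-Lipschitz on $\mathcal H_K$. If $\mathbf z'$ differs from $\mathbf z$ in one sample, then $\mathcal E_{\mathbf z}-\mathcal E_{\mathbf z'}$ is $8L\sqrt W/m$-Lipschitz. Adding the strong convexity inequalities for the two objectives gives

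$$2\|f_{\mathbf z,K}-f_{\mathbf z',K}\|_K^2\le\frac{8L\sqrt W}{m}\|f_{\mathbf z,K}-f_{\mathbf z',K}\|_K.$$

Replacing $z_i,z_j$ in the training set by independent copies therefore changes the loss of the output at $(z_i,z_j)$ by at most $16L^2W/m$. After the replacement, that loss has expectation $E\,\mathcal E(f_{\mathbf z,K})$. Hence

$$E\,\mathcal E(f_{\mathbf z,K})\le E\,\mathcal E_{\mathbf z}(f_{\mathbf z,K})+16L^2W/m.$$

Finally, $\mathcal E_{\mathbf z}(f_{\mathbf z,K})\le\mathcal E_{\mathbf z}(f)+\|f\|_K^2$ by (2). ∎

We use two standard feature representations of the Gaussian RKHS (see [11, Ch. 4]). First, $G_\mu(x,x')=\int e^{i\omega\cdot(x-x')}p_\mu(\omega)\,d\omega$, where $p_\mu(\omega)=(\mu/(2\sqrt\pi))^de^{-\mu^2|\omega|^2/4}$. Thus, for real $g$,

$$g(x)=\int e^{i\omega\cdot x}\psi(\omega)\,d\omega\quad\Longrightarrow\quad\|g\|_\mu^2\le\int\frac{|\psi|^2}{p_\mu}. \tag{8}$$

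Second, for $d=1$, expanding $e^{2xx'/\mu^2}$ gives

$$\Big\|e^{-x^2/\mu^2}\sum_kc_kx^k\Big\|_\mu^2\le\sum_kc_k^2\,k!\,(\mu^2/2)^k. \tag{9}$$

*Proof of Theorem 1:* In this proof, let $A=(mb^d)^{1/S_l}$, $\xi_t=A^{S_{t-1}/d}$, and $\varepsilon=(mb^d)^{-\theta_l}$. Then

$$\xi_0=1,\quad \xi_t^d=A\xi_{t-1}^{2\alpha},\quad \xi_l^{-\alpha}=\varepsilon,\quad A=m\varepsilon^2b^d,\quad \mu_t=b/\xi_t,\quad w_t=m\varepsilon.$$

Since $\xi_t/\xi_{t-1}=A^{r^{t-1}/d}$, the choice of $b$ ensures

$$e^{b^2}\le e\,(\xi_t/\xi_{t-1})^\alpha\qquad(1\le t\le l). \tag{10}$$

Extend $f^*$ to a function on $\mathbb R^d$ with support in a fixed cube and $C^\alpha$ norm at most $C$. The extension is bounded in both $B^\alpha_{\infty,\infty}$ and $B^\alpha_{2,\infty}$. Its Littlewood–Paley decomposition [12] is therefore $f^*=\sum_{j\ge0}g_j$, where $g_j$ is real, has Fourier support in $\{|\omega|\le2^{j+1}\}$, and satisfies $\|g_j\|_\infty+\|g_j\|_{L^2}\le C2^{-j\alpha}$.

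Let $f_t$ be the sum of the $g_j$ with $\xi_{t-1}\le2^j<\xi_t$. By (8),

$$\|f_t\|_{\mu_t}\le C\mu_t^{-d/2}\sum_{\xi_{t-1}\le2^j<\xi_t}2^{-j\alpha}e^{\mu_t^24^j/2}.$$

The terms with $2^j\le1/\mu_t$ sum to at most $C\xi_{t-1}^{-\alpha}$. The others sum to at most $Cb^\alpha e^{b^2/2}\xi_t^{-\alpha}$, which is also at most $C\xi_{t-1}^{-\alpha}$ by (10). Hence

$$\|f_t\|_{\mu_t}^2\le Cb^{-d}\xi_t^d\xi_{t-1}^{-2\alpha}=Cm\varepsilon^2.$$

For $f=\sum_{t\le l}f_t$ we obtain $\|f\|_K^2\le Cl\varepsilon$ and $\Delta(f)\le2L\|f-f^*\|_\infty\le C\varepsilon$. Since $\sum_tw_t/m=l\varepsilon$, Proposition 1 completes the proof. ∎

## Appendix B: Proof of Proposition 2

*Proof:* A nonintegrable $f$ has infinite risk, so assume that $f$ is integrable. Write $s=y-f(x)$ for the residual. For a pair with $y>y'$, the loss is $(s-s')_+$. Put $\chi=1$ for label $1$, $\chi=-1$ for label $0$, and $\chi=0$ for clean samples. These classes have probabilities $1/4$, $1/4$, and $1/2$. The identity $u_+=u+(-u)_+$ gives

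$$\mathcal E(f)=\tfrac32E[\chi s]+2E\big[(s'-s)_+\mathbf 1_{\chi>\chi'}\big]+E\big[\ell(f,z,z')\mathbf 1_{\chi=\chi'=0}\big]. \tag{11}$$

The last two terms vanish at $f^*$.

Let $g=f-f^*$. For $(a,a')\in\mathcal B_+\times\mathcal B_-$, put $D=g(a)-g(a')=f(a)-f(a')-1$. A bar denotes the average over these pairs. Define

$$T=\overline{|D|},\qquad V=n^{-2}\sum_{a,a'\in\mathcal B}(f(a)-f(a')-1)_+.$$

We bound the three terms of (11) in turn. Since $\overline{D_+}\le4V$, the first term exceeds its value at $f^*$ by

$$-\tfrac38\varepsilon\overline D\ge\tfrac38\varepsilon T-3\varepsilon V.$$

We may assume $\varepsilon\le1/100$. Each point of $\mathcal B\times\{0,1\}$ then has mass at least $1/(5n)$. The pairs with labels $(1,0)$ show that the second term is at least $2V/25$.

In the third term, keep only the pairs formed by the anchor and part $t$. Their loss is $(h_t-f(x)+f(x^\circ))_+$ for even $J$ and $(h_t+f(x)-f(x^\circ))_+$ for odd $J$. By Jensen's inequality, they contribute at least $\frac{\varepsilon}{4h_t}(2h_t-\nu_t(f))_+$. Therefore

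$$\mathcal E(f)-\mathcal E(f^*)\ge\frac{3\varepsilon}8T+\frac V{20}+\sum_{t=1}^l\frac{\varepsilon}{4h_t}\big(2h_t-\nu_t(f)\big)_+.$$

Thus $f^*$ is a minimizer. If $\Delta(f)\le\varepsilon/Q$, then

$$T\le3/Q,\qquad V\le20\varepsilon/Q, \tag{12}$$

and $\nu_t(f)\ge(2-4/Q)h_t\ge h_t$. Also $\nu_0(f)=1+\overline D\ge1/2$. ∎

## Appendix C: Proof of Proposition 3

We first show that a wide kernel can imitate a narrower one at a controlled cost.

*Lemma 1:* Let $\mu\ge\mu_*$, $\xi\ge1$, and $a\in\mathcal X$. There is $\tilde G_a\in\mathcal H_\mu$ with

$$\|\tilde G_a\|_\mu\le e^{C\Lambda(\mu,\xi)},\qquad \sup_{\mathcal X}|\tilde G_a-G_{\mu_*}(a,\cdot)|\le C\big(e^{-\mu_*^2\xi^2/4}+e^{-\xi}\big).$$

*Proof:* By taking tensor products, it suffices to treat $d=1$. Let

$$\phi(x)=\int_{-\xi}^{\xi}e^{i\omega(x-a)}p_{\mu_*}(\omega)\,d\omega.$$

Its uniform distance from $G_{\mu_*}(a,\cdot)$ is at most $2e^{-\mu_*^2\xi^2/4}$, and (8) gives $\|\phi\|_\mu^2\le e^{\mu^2\xi^2/4}$. If $\mu^2\xi\le1$, take $\tilde G_a=\phi$ and use (7).

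Suppose that $\mu^2\xi>1$. The entire function $e^{z^2/\mu^2}\phi(z)=\sum_kc_kz^k$ is bounded on $|z|=3$ by $e^{9/\mu^2+3\xi}\le e^{12\xi}$. Hence $|c_k|\le e^{12\xi}3^{-k}$. Take

$$\tilde G_a(x)=e^{-x^2/\mu^2}\sum_{k<13\xi}c_kx^k.$$

Its distance from $\phi$ on $[0,1]$ is at most $\frac32e^{12\xi}3^{-13\xi}\le e^{-\xi}$. By (9), its squared norm is at most $2e^{24\xi}(13\mu^2\xi)^{13\xi}\le e^{C\Lambda(\mu,\xi)}$. ∎

*Proof of Proposition 3:*

*Step 1: The event.* Let $P$ be the empirical distribution. Let $p_1,p_0,p_c$ be the empirical masses of label $1$, label $0$, and the clean samples. Consider the five quantities

$$p_1,\quad p_0,\quad P(\mathcal B_+\times\{1\}),\quad P(\mathcal B_+\times\{0\}),\quad \int_{\rm clean}|y-\tfrac12|\,dP.$$

Their means are $1/4$, $1/4$, $(1+\varepsilon)/8$, $(1-\varepsilon)/8$, and $l\varepsilon$. By Chebyshev's inequality, all five are within $\varepsilon$ of their means except with probability $5/(m\varepsilon^2)$. By Chernoff's bound, $P(x=a)\le1/n$ for all $a\in\mathcal B$ except with probability $ne^{-m/(6n)}$.

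For $a\in\mathcal B$, let $Z_a$ be $P(a,1)-P(a,0)$ minus its mean. As $n\le m$,

$$\frac1{4nm}\le EZ_a^2\le\frac1{2nm},\qquad EZ_a^4\le\frac C{(nm)^2}.$$

Hölder's inequality gives $E|Z_a|\ge(EZ_a^2)^{3/2}(EZ_a^4)^{-1/2}$, so $E\|Z\|_1\ge c\sqrt{n/m}$. Changing one sample changes $\|Z\|_1$ by at most $2/m$. Its variance is thus at most $2/m$ by the Efron–Stein inequality, and $\|Z\|_1$ is at least half its mean except with probability $C/n$. By Markov's inequality, $\|Z\|_2^2\le2/m$ except with probability $1/4$.

By (5), all these events hold together with probability at least $1/2$. Their intersection does not depend on $K$, and we work on it from now on. Define

$$\zeta_a=\frac{P(a,1)}{p_1}-\frac{P(a,0)}{p_0},\qquad \langle\zeta,f\rangle=\sum_{a\in\mathcal B}\zeta_af(a).$$

Then $\sum_a\zeta_a=0$ and $|\zeta_a-4Z_a|\le C\varepsilon/n$. Recall that $\sqrt{n/m}\ge\sqrt Q\,\varepsilon$ and that $f^*=\mathbf 1_{\mathcal B_+}$ on $\mathcal B$. For large $C_*$ we obtain

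$$\|\zeta\|_1\ge c\sqrt Q\,\varepsilon,\qquad \|\zeta\|_2\le\frac C{\sqrt m},\qquad \|\zeta\|_\infty\le\frac Cn,\qquad |\langle\zeta,f^*\rangle|\le C\varepsilon. \tag{13}$$

*Step 2: The empirical risk.* Put

$$\kappa=\frac{2m}{m-1}\big(p_0p_1+p_c\min\{p_0,p_1\}\big)\in[\tfrac14,\tfrac12].$$

For any $f$, let $\bar s_1$ and $\bar s_0$ be the average residuals of the samples with labels $1$ and $0$. Then $\bar s_1-\bar s_0=1-\langle\zeta,f\rangle$.

The empirical risk equals $\frac{2m}{m-1}\iint_{y>y'}(s-s')_+\,dP\,dP$. In this integral, the pairs with labels $(1,0)$ contribute at least $p_0p_1(\bar s_1-\bar s_0)$. Pairing a clean sample of residual $s$ with all noisy samples gives at least

$$p_1(\bar s_1-s)_++p_0(s-\bar s_0)_+\ge\min\{p_0,p_1\}(\bar s_1-\bar s_0).$$

Consequently,

$$\mathcal E_{\mathbf z}(f)\ge\kappa(1-\langle\zeta,f\rangle)\qquad\text{for every }f. \tag{14}$$

Call a function $u$ *small* if $|u|\le1/8$ on $\mathcal B$ and $|u|\le\varepsilon$ on $\{x^{(1)}\ge0.4\}$. For such $u$, every residual with label $1$ exceeds every clean residual, which in turn exceeds every residual with label $0$. The positive parts above can then be dropped with equality. Replacing $p_0,p_1$ by their minimum costs at most $C|p_1-p_0|\le C\varepsilon$. A clean pair has loss at most $|y-\frac12|+|y'-\frac12|+2\varepsilon$. Hence

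$$\mathcal E_{\mathbf z}(u)\le\kappa(1-\langle\zeta,u\rangle)+Cl\varepsilon\qquad\text{for every small }u. \tag{15}$$

*Step 3: An accurate function gains little from the noise.* Suppose that $f=f_{\mathbf z,K}$ has $\Delta(f)\le\varepsilon/Q$. Let $g=f-f^*$ and $\delta(a,a')=|g(a)-g(a')|$. The average of $\delta$ over $\mathcal B^2$ is at most $2T$; for two points in the same half of $\mathcal B$, use the triangle inequality through a uniform point of the other half. Moreover,

$$\delta(a,a')\le\min\{\delta(a,a'),2\}+(|f(a)-f(a')|-1)_+.$$

Since $\sum_a\zeta_a=0$, the Cauchy–Schwarz inequality and (5), (12), and (13) give

$$|\langle\zeta,g\rangle|\le\frac1n\sum_{a,a'}|\zeta_a|\,\delta(a,a')\le2\sqrt{nT}\,\|\zeta\|_2+2n\|\zeta\|_\infty V\le C\varepsilon.$$

Thus $\langle\zeta,f\rangle\le C\varepsilon$. Combining this with (14), (15), and the minimality of $f$ in (2), we obtain

$$\|f\|_K^2+\kappa\langle\zeta,u\rangle\le\|u\|_K^2+C_1l\varepsilon\qquad\text{for every small }u\in\mathcal H_K. \tag{16}$$

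Taking $u=0$ proves the norm bound.

*Step 4: The weights.* By (13), we can choose $\tau=C_2l/\sqrt Q$ so that $\tau\|\zeta\|_1/16\ge2C_1l\varepsilon$. For large $C_*$, we have $\tau\le1/16$. Suppose that $u\in\mathcal H_{\mu_i}$ satisfies

$$|u|\le2\text{ on }\mathcal B,\qquad |u|\le2/m\text{ on }\{x^{(1)}\ge0.4\},\qquad \langle\zeta,u\rangle\ge\tfrac14\|\zeta\|_1. \tag{17}$$

Then $\tau u$ is small, and (16) gives $C_1l\varepsilon\le\|\tau u\|_K^2\le\tau^2\|u\|_{\mu_i}^2/w_i$. That is,

$$w_i\le\frac{Cl}{Q\varepsilon}\|u\|_{\mu_i}^2. \tag{18}$$

For narrow $\mu$, let $u_\mu=\sum_{a\in\mathcal B}\operatorname{sgn}(\zeta_a)G_\mu(a,\cdot)$. By (6),

$$|u_\mu(a)-\operatorname{sgn}\zeta_a|\le\tfrac12\quad(a\in\mathcal B),\qquad \|u_\mu\|_\mu^2\le\tfrac32n.$$

On $\{x^{(1)}\ge0.4\}$ we have $|u_\mu|\le ne^{-q^2/100}\le1/m$. Thus (17) holds, and (18) and (5) give $w_i\le Clm\varepsilon$ for narrow $\mu_i$.

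For wide $\mu_i$, apply Lemma 1 with $\xi=\xi_*\ge4\ln m$, and put $u=\sum_a\operatorname{sgn}(\zeta_a)\tilde G_a$. Then $\|u-u_{\mu_*}\|_\infty\le Cnm^{-4}\le1/m$, so (17) holds again. Now (18) gives $w_i\le m^3e^{C\Lambda(\mu_i,\xi_*)}$. The factor $m^3$ can be absorbed because $\Lambda(\mu_i,\xi_*)\ge2\ln m$. ∎

## Appendix D: Proof of Proposition 4

*Proof:* The measure $\nu_0$ has mass $\pm2/n$ at each point of $\mathcal B$. Thus (6) gives $I_0(\mu)\le\frac32n(2/n)^2=6/n$.

Let $t\ge1$, and write $k=k_t$ and $\xi=\xi_t$. Every value of $J$ has probability at most $1/k$. The conditional input density of part $t$ is therefore at most $2\xi/k\le24l$. The measure $|\nu_t|$ is twice this input law, so $I_t(\mu)\le96\pi^{d/2}l\mu^d$.

We also have $\nu_t(f)=2E[(-1)^Jf(x)]$. The binomial summand of $J$ gives

$$\Big|\int e^{i\omega\cdot x}\,d\nu_t\Big|\le2\Big|\frac{1-e^{i\omega_1/\xi}}2\Big|^k=2\Big|\sin\frac{\omega_1}{2\xi}\Big|^k.$$

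Hence $I_t(\mu)\le4E\sin^{2k}N$, where $N$ is a centered normal variable with variance $1/(2\mu^2\xi^2)$.

If $\mu^2\xi\ge1$, use $(2k-1)!!\le k^k$ and $\xi/(12l)\le k\le\xi/6$ to get

$$E\sin^{2k}N\le EN^{2k}\le(12\mu^2\xi)^{-k}\le e^{-\Lambda(\mu,\xi)/(12l)}.$$

If $\mu^2\xi<1$, then $\Lambda(\mu,\xi)\le\mu^2\xi^2\le\xi$. Splitting at $|N|=1/2$ gives

$$E\sin^{2k}N\le4^{-k}+2e^{-\mu^2\xi^2/4}\le3e^{-\Lambda(\mu,\xi)/(12l)}.\qquad∎$$

## Appendix E: Proof of Theorem 2

*Proof:* Work on the event of Proposition 3. Suppose that some $K\in\mathcal K_l$ has $\Delta(f)\le\varepsilon/Q$ for $f=f_{\mathbf z,K}$. The reproducing property gives

$$\nu_t(f)^2\le\|f\|_K^2\iint K\,d\nu_t\,d\nu_t\le C_1l\varepsilon\sum_{i=1}^lw_iI_t(\mu_i)\qquad(0\le t\le l). \tag{19}$$

*At least one width is wide.* Otherwise, (19) with $t=0$ and Propositions 2–4 give

$$\tfrac14\le Cl^3m\varepsilon^2/n\le Cl^3/Q,$$

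which is false for large $C_*$.

*Each oscillating part requires a narrow width.* Fix $1\le t\le l$. By (19) and Proposition 2, some index $i=i(t)$ satisfies

$$w_iI_t(\mu_i)\ge\frac{h_t^2}{C_1l^2\varepsilon}\ge\frac{16\varepsilon}{C_1}\ge\frac1m. \tag{20}$$

By (4) and (5), $\xi_t\ge\xi_1\ge Q^{1/d}qb/2=cQ^{1/d}\xi_*$. As $\Lambda(\mu,\xi)/\xi$ increases with $\xi$, it follows for large $C_*$ that

$$\Lambda(\mu_i,\xi_t)\ge cQ^{1/d}\Lambda(\mu_i,\xi_*).$$

If $\mu_i$ were wide, Propositions 3 and 4 would give

$$w_iI_t(\mu_i)\le12\exp\big\{(C-cQ^{1/d}/l)\Lambda(\mu_i,\xi_*)\big\}\le12m^{-2}$$

for large $C_*$. This contradicts (20). Hence $\mu_i$ is narrow, and $w_i\le Clm\varepsilon\le m$.

*These narrow widths are distinct.* Insert $w_i\le Clm\varepsilon$ and $I_t(\mu_i)\le Cl\mu_i^d$ into (20). With (4), this gives

$$\mu_i^d\ge\frac{c\,\xi_t^{-2\alpha}}{l^4m\varepsilon^2}=\frac{cQ^2}{l^4}\Big(\frac b{\xi_{t+1}}\Big)^d.$$

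For large $C_*$, it follows that $\mu_i>9\sqrt l\,b/\xi_{t+1}$.

In the other direction, (20) and $w_i\le m$ give $I_t(\mu_i)\ge m^{-2}$. By Proposition 4, $\Lambda(\mu_i,\xi_t)\le36l\ln m$. Since $\xi_t\ge\ln^4m>72l\ln m$, inequality (7) forces $\mu_i^2\xi_t^2\le72l\ln m$. We conclude that

$$\frac{9\sqrt l\,b}{\xi_{t+1}}<\mu_{i(t)}\le\frac{9\sqrt l\,b}{\xi_t}\qquad(t=1,\dots,l).$$

These intervals are disjoint. Thus $K$ has $l$ distinct narrow widths and at least one wide width, which is impossible. By (4), every $K\in\mathcal K_l$ therefore satisfies

$$\Delta(f_{\mathbf z,K})>\varepsilon/Q\ge C_*^{-2}l^{-2d-6}(m\ln^{d/2}m)^{-\theta_l}.$$

Finally, divide all labels by $R$. The hinge loss is positively homogeneous in the labels and scores jointly. The new distribution has the minimizer $f^*/R$, so it belongs to $\mathcal P_\alpha$. The output for the new sample and the kernel $K$ is $f_{\mathbf z,RK}/R$, and its excess risk is $\Delta(f_{\mathbf z,RK})/R$. Since $RK\in\mathcal K_l$, the theorem follows. ∎

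## Appendix F: Proof of Theorem 3

*Proof:* Statement 1 follows from Theorems 1 and 2.

Statement 2 uses two standard constructions (see [13, Ch. 2]). First take the uniform marginal on a regular grid with between $2m$ and $Cm$ points. Assign to these points noiseless labels $\frac12\pm h$ with independent uniform signs, where $h=cm^{-\alpha/d}$. Smooth bumps interpolate the labels with $C^\alpha$ norm at most $1$ and zero risk.

Given the sample, at least half of the grid is unseen. For two distinct unseen points with predicted score difference $v$, the conditional expected loss is

$$\tfrac14\big[(2h-v)_++(2h+v)_+\big]\ge h.$$

Such pairs have probability at least $1/8$. This gives the lower bound $cm^{-\alpha/d}$.

Next take two opposite vertices $a,a'$ of $\mathcal X$, each of mass $1/2$, and labels in $\{0,h\}$ for a small constant $h$. Let label $h$ have probability $(1+\eta)/2$ at $a$ and $(1-\eta)/2$ at $a'$, where $\eta=\pm1/(4\sqrt m)$. With $v=f(a)-f(a')$, the risk is a constant plus

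$$\tfrac18\big[(1+\eta)^2(h-v)_++(1-\eta)^2(h+v)_+\big].$$

It is minimized by an affine function with $v=h\operatorname{sgn}\eta$, so both distributions belong to $\mathcal P_\alpha$. The excess risk is at least $|\eta|h/2$ when $v\eta\le0$. The Kullback–Leibler divergence between the two sample laws is $m\eta\ln\frac{1+\eta}{1-\eta}\le1/4$. Le Cam's two-point bound gives $cm^{-1/2}$.

For statements 3 and 4, note that

$$\theta_\infty-\theta_l=\frac{\min\{1,r^{l+1}\}}{2S_l}\le\frac1{2S_l}. \tag{21}$$

If $r\ne1$, this gap has order $e^{-l|\ln r|}$, and Theorem 1 gives the stated upper bound. For necessity, fix $0<\lambda<1$ and take $l=\lfloor\lambda\ln\ln m/|\ln r|\rfloor$. Then

$$m^{\theta_\infty-\theta_l}\ge\exp\big(c(\ln m)^{1-\lambda}\big),$$

which eventually exceeds every power of $\ln m$. By (21), condition (3) holds for large $m$. Theorem 2 then shows that $m^{\theta_\infty}\mathcal R_l(m)$ also exceeds every power of $\ln m$. Since $\mathcal R_l(m)$ is nonincreasing in $l$, every sufficient sequence eventually has $l_m>l$. Letting $\lambda\to1$ proves statement 3.

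If $r=1$, the gap is $1/(2l+2)$, and sufficiency again follows from Theorem 1. For necessity, take $l=\lfloor\lambda\ln m/\ln\ln m\rfloor-1$ with $0<\lambda<1/(4d+7)$. Condition (3) holds for large $m$, and Theorem 2 gives

$$m^{1/2}\mathcal R_l(m)\ge c(\ln m)^{1/(2\lambda)-3d-6}.$$

For any given $B$, the exponent exceeds $B$ when $\lambda$ is small enough. This proves statement 4. ∎
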